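# A Global Fixed-Time Hybrid Sensorless Observer for Permanent Magnet Synchronous Machines with Unknown Resistance, Inductance and Mechanical Model under Voltage Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We design a hybrid observer for non-salient Permanent Magnet Synchronous Machines that recovers rotor position, speed and flux amplitude, together with stator resistance and inductance, from currents and voltages. The speed is an unknown bounded Lipschitz signal. It may stop and reverse, provided that the rotor sweeps a minimum angle in every window of some fixed length. Tuning needs only upper bounds on flux, speed and acceleration.

Excitation is required of the voltage alone. For an unknown resistance, the voltage must be bounded and its integral must repeatedly drift far enough. For an unknown inductance, it must be bounded and contain recurrent pairs of sufficiently close isolated jumps in independent directions. Two square waves of arbitrarily small amplitude, added to any bounded Lipschitz voltage with bounded integral, meet both conditions for every machine. Neither condition can be dropped.

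With the auxiliary filters started at zero, all noise-free errors vanish after a time independent of the initial estimates. Small noise of size $\delta$ gives errors of order $\delta$, and of order $\sqrt\delta$ for the speed. The jump map requires a nonconvex minimization. A variant that solves only linear least-squares problems converges doubly exponentially.

## 1. Introduction

Permanent Magnet Synchronous Machines (PMSMs) are often operated without a shaft sensor, so that rotor position and speed must be inferred from the stator signals. When the load is poorly known, as in propulsion, it is natural to discard the mechanical equation and regard the speed as an unknown input. In this setting Bosso, Azzollini and Tilli [1] gave a clock-driven hybrid observer that is semi-globally practically asymptotically stable. Their theorem needs the exact stator resistance $R$ and inductance $L$, and a speed bounded away from zero.

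For known $R$ and $L$, stronger results are available. They exploit the fact that the rotor flux moves on a circle. Global convergence with unknown flux amplitude is obtained in [2, 3], and a robust global hybrid design is given in [4]. Finite-time convergence is reported in [5]. The algebraic observers of [6] lift a polynomial output to a linear one and reconstruct the state exactly under interval excitation. Their PMSM application assumes known parameters.

Unknown electrical parameters change the problem, since different machines can then produce the same signals. Bernard and Praly [7] proved that position and resistance are not jointly observable, even for known flux amplitude. Under a nondegeneracy condition they bound the number of indistinguishable solutions by six, and they estimate $R$ by minimizing a filtered criterion. In [8], with $L$ known and the speed bounded away from zero, a sufficiently large and fast current injection yields regional practical stability. The method of [9] uses no machine parameters, but its exactness is derived for locally constant speed and torque current and zero direct-axis current. Regression methods have also been applied to the electrical parameters [10]. The difficulty with a regressor built from the currents is that its excitation depends on the unknown motion.

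Here we give an observer that is global and exact in fixed time when $R$, $L$ and the flux amplitude are all unknown. The result holds for every bounded Lipschitz speed that keeps the rotor moving, under two conditions on a bounded applied voltage, and the tuning uses upper bounds on flux, speed and acceleration. To our knowledge, no global convergence theorem with conditions of this kind was available. The central step is a global identifiability inequality (Lemma 1), complemented by families of indistinguishable machines when either voltage condition is omitted (Proposition 1). If $R$ and $L$ are known, the voltage conditions disappear, and the theorem covers the whole setting of [1] with a stronger conclusion.

Several tools are borrowed. The clock is that of [1], and the circle constraint is used as in [2, 3, 4, 7]. The cost is of minimum-energy type [11], realized by a polynomial lifting as in [6] and combined with a classical exact penalty. The speed is obtained from Levant's differentiator [12]. Reading the resistance from a DC component and the inductance from current slopes are familiar ideas in drive engineering; see [13] for a survey of parameter estimation methods.

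Section 2 fixes the notation and Section 3 states the problem. Section 4 contains the observer and its analysis, and Section 5 discusses the limits of the result.

## 2. Notation

Stacked column vectors are written $(v,w)$. For $P\succeq0$ we set $|v|_P=(v^TPv)^{1/2}$, and for a scalar signal $\operatorname{osc}_If=\sup_If-\inf_If$. The maps $\lfloor v\rceil^{1/2}=|v|^{1/2}\operatorname{sgn}v$ and $\operatorname{Sgn}v$, with $\operatorname{Sgn}0=[-1,1]$, act componentwise. The letters $C,c$ denote positive constants that may change from line to line.

### 2.1 The Unit Circle

Let $\mathcal J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, and let $\zeta=(\cos\theta,\sin\theta)\in\mathbb S^1$. If $\theta$ is continuous on a compact interval $I$ and $\operatorname{osc}_I\theta\ge\theta_0$, with $\theta_0\in(0,\pi]$, then

$$\operatorname{osc}_I(n^T\zeta)\ge(1-\cos(\theta_0/2))\,|n|\qquad\text{for all }n\in\mathbb R^2.\tag{1}$$

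Indeed, every interval of length $\theta_0$ contains one of length $\theta_0/2$ on which the cosine is monotone.

We also use Kronecker's theorem in the following form. If $1,\gamma_1,\dots,\gamma_k$ are rationally independent, every orbit of the translation by $\gamma$ on $\mathbb R^k/\mathbb Z^k$ enters a given nonempty open set within a number of steps that is bounded independently of the starting point.

### 2.2 Hybrid Dynamical Systems

Hybrid solutions are understood as in [14], with ordinary time $t$ and jump counter $j$. All jumps below are triggered by the clock

$$\dot\rho=\Lambda,\quad\rho\in[0,1];\qquad\rho^+=0,\quad\rho=1,\tag{2}$$

where $\Lambda>0$. A variable with no stated jump rule is unchanged at jumps.

## 3. Model Formulation and Problem Statement

We use the stationary-frame model of [1]:

$$L\frac{di}{dt}=-Ri+u-\omega\varphi\mathcal J\zeta,\qquad\dot\zeta=\omega\mathcal J\zeta.\tag{3}$$

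Here $i,u\in\mathbb R^2$ are the stator current and voltage, $\zeta=(\cos\theta,\sin\theta)$ is the rotor position, and $\omega=\dot\theta$ is the electrical speed. The parameters $R$, $L$ and the flux amplitude $\varphi$ are positive constants. In terms of the rotor flux $x=\varphi\zeta$ and the total flux $\lambda$, the model reads

$$\dot\lambda=u-Ri,\qquad\lambda=Li+x,\qquad|x|=\varphi.\tag{4}$$

Each of $R$ and $L$ may be known or unknown. Of $\varphi$ we know only an upper bound $\bar\varphi$. The observer receives $u_m=u+n_u$ and $i_m=i+n_i$, where the noises are measurable and $|n_u|,|n_i|\le\delta$.

**Assumption 1.** *The speed is $M$-Lipschitz and $|\omega|\le\omega_{\max}$ on $[0,\infty)$. There are $T_0>0$ and $\theta_0\in(0,\pi]$ such that $\operatorname{osc}_I\theta\ge\theta_0$ on every interval $I$ of length $T_0$.*

This is weaker than the hypothesis of [1], where $|\omega|\ge\omega_{\min}>0$. It allows reversals and temporary stops.

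**Assumption 2.** *The voltage is piecewise continuous and $|i(0)|\le\bar\imath$. Unless both $R$ and $L$ are known, $|u|\le\bar u$.*

Since $\dot\lambda=u-(R/L)(\lambda-x)$, a bound on $u$ gives bounds on $\lambda$, $i$ and $di/dt$. Now fix $\varepsilon>0$ and $M_u\ge0$.

**Definition 1.** *The voltage is $(D,h)$-exciting if there are $T\ge T_0$ and $g\in(0,h]$ such that every closed interval $I\subset[0,\infty)$ of length $T$ has the following properties.*

- *$(\mathrm V_R)$, required only if $R$ is unknown. There are $s_1,s_2\in I$ with $\big|\int_{s_1}^{s_2}u\big|\ge D$.*
- *$(\mathrm V_L)$, required only if $L$ is unknown. There are $\tau_1<\tau_2\le\tau_1+h$, with $[\tau_1-g,\tau_2+g]\subset I$, such that $u$ is $M_u$-Lipschitz on each of the four intervals $(\tau_k-g,\tau_k)$, $(\tau_k,\tau_k+g)$, and the jumps $\Delta_k=u(\tau_k^+)-u(\tau_k^-)$ satisfy*
$$|n^T\Delta_1|+|n^T\Delta_2|\ge\varepsilon|n|\qquad\text{for all }n\in\mathbb R^2.$$

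We collect the problem data in
$$\mathcal B=(R,L,\varphi,\bar\varphi,\omega_{\max},M,T_0,\theta_0,\bar u,\bar\imath,\varepsilon,M_u).$$
The problem is to estimate $\zeta$, $\omega$, $\varphi$ and whichever of $R,L$ is unknown, with error bounds that are uniform over all signals satisfying these conditions.

## 4. The Proposed Hybrid Observer

We first show that the circle constraint determines all unknowns. We then turn this fact into an observer, and finally remove the nonconvex minimization from its jump map.

### 4.1 The Circle Residual and Identifiability

The unknowns form the vector
$$p(t)=(\lambda(t),R,L,\varphi^2)\in\mathcal P:=\mathbb R^2\times\mathcal R\times\mathcal L\times[0,\bar\varphi^2].$$
Here $\mathcal R=\{R\}$ if $R$ is known and $\mathcal R=\mathbb R$ otherwise, and $\mathcal L$ is defined likewise. A candidate $q=(q_\lambda,q_R,q_L,q_\varphi)$ for $p(t)$ leaves at time $s\le t$ the residual

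$$\Gamma_q(s,t)=\Big|q_\lambda-\int_s^t(u-q_Ri)-q_Li(s)\Big|^2-q_\varphi.\tag{5}$$

By (4), this vanishes for $q=p(t)$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. There are $D,h>0$, depending only on $\mathcal B$, such that every $(D,h)$-exciting voltage gives*

$$\|\Gamma_q(\cdot,t)\|_{L^2(t-T,t)}\ge c\big(|q-p(t)|+|q-p(t)|^2\big)\tag{6}$$

*for all $t\ge T$ and $q\in\mathcal P$. The constant $c>0$ depends only on $\mathcal B,T,g$.*

*Proof.* Let $I=[t-T,t]$. Take $\tau=\tau_1$ if $L$ is unknown, and any $\tau\in I$ otherwise. Let $I_0\subset I$ be an interval of length $T_0$ containing $\tau$, and put $Q(s)=\int_\tau^si$. The vector inside the norm in (5) equals
$$x(s)+\big[q_\lambda-\lambda(t)+(q_R-R)Q(t)\big]+(R-q_R)Q(s)+(L-q_L)i(s).$$
Write it as $x+Nw$, where $N\ge0$ and
$$w=a+rQ+li,\qquad\max\{|a|,|r|,|l|\}=1.$$
We have $r=0$ if $R$ is known and $l=0$ if $L$ is known. If both are known, $w$ is constant and no bound on $u$ or $i$ is used below.

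Suppose that $N>0$. Put $\kappa=N/(1+N)$, $y=(1-\kappa)x+\kappa w$ and $F=\Gamma_q/(N+N^2)$. Then

$$F=2(1-\kappa)x^Tw+\kappa|w|^2+\text{const},\qquad|y|^2=\kappa F+(1-\kappa)^2q_\varphi.\tag{7}$$

We claim that, if $D\ge1$ is large enough and $h\le1$ is small enough, then

$$\sup_I|F|>\eta:=g^2h.\tag{8}$$

Assume the contrary and set $\sigma=h^{1/4}+1/D$, so that $\eta\le h\le\sigma$. In Steps 1–3, the constants $C$ depend only on $\mathcal B$, and not on $D,h,T,g$. By (7), $|y|\le C$ on $I$, and hence $\kappa|w|\le C$ on $I$. Moreover $|\dot x|,|\dot w|\le C$ on $I$, and $|w|\le C$ within distance $T_0+2$ of $\tau$.

*Step 1: $|r|\le C/D$.* We may assume that $R$ is unknown. Since
$$\int_{s_1}^{s_2}u=R\big(Q(s_2)-Q(s_1)\big)+\lambda(s_2)-\lambda(s_1)$$
and $\lambda$ is bounded, for large $D$ there is $s_*\in I$ with $|Q(s_*)|\ge D/(4R)$. Put $w_*=w(s_*)$. On a subinterval of $I$ of length $T_0$ containing $s_*$, we have $|w-w_*|\le C$ and
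$$F=2(1-\kappa)x^Tw_*+\big[2(1-\kappa)x+\kappa(w+w_*)\big]^T(w-w_*)+\text{const}.$$
The middle term is bounded by $C$, so (1) gives $(1-\kappa)|w_*|\le C$. Together with $\kappa|w_*|\le C$, this gives $|w_*|\le C$. Hence $|r||Q(s_*)|\le C$, as required.

*Step 2: $|l|\le C\sigma$.* We may assume that $L$ is unknown. On each of the four intervals in $(\mathrm V_L)$, the signals $\dot x$ and $di/dt$ are $C$-Lipschitz. The same is therefore true of $\dot w$, $\dot y$ and
$$\dot F=2(1-\kappa)\dot x^Tw+2y^T\dot w.$$
The mean value theorem gives $|\dot F(\tau_k^\pm)|\le2\eta/g+Cg\le Ch$. Because $\dot x$ is continuous, the jump of $\dot F$ at $\tau_k$ equals $2l\,y(\tau_k)^T\Delta_k/L$. Using $|y(\tau_2)-y(\tau_1)|\le Ch$ and the condition on $\Delta_1,\Delta_2$, we obtain
$$|l|\,|y(\tau_1)|\le Ch.$$

If $|l|\le\sqrt h$, the step is complete. Otherwise $|y(\tau_1)|\le C\sqrt h$. Since $\operatorname{osc}_I|y|^2\le2\eta$ by (7), it follows that $|y|\le C\sqrt h$ on all of $I$.

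At $\tau_1$ the derivative $\dot y$ jumps by $\kappa l\Delta_1/L$. Choosing $n\perp\Delta_2$ in $(\mathrm V_L)$ shows that $|\Delta_1|\ge\varepsilon$. Thus one of the one-sided limits of $|\dot y|$ is at least $\kappa|l|\varepsilon/(2L)$. Almost everywhere on the corresponding interval of length $g$,
$$\frac{d^2}{ds^2}|y|^2=2|\dot y|^2+2y^T\ddot y\ge b:=\frac{(\kappa l\varepsilon)^2}{2L^2}-C\sqrt h.$$
A second difference with step $g/2$ gives $bg^2/8\le\operatorname{osc}_I|y|^2\le2g^2h$. Therefore $\kappa|l|\le Ch^{1/4}$.

On $I_0$, the vector $(1-\kappa)x+\kappa a=y-\kappa rQ-\kappa li$ now has norm at most $C\sigma$. By (1), $1-\kappa\le C\sigma$. Hence $|l|\le\kappa|l|+1-\kappa\le C\sigma$.

*Step 3: contradiction.* For small $\sigma$, Steps 1 and 2 force $|a|=1$ and $|w-a|\le C\sigma$ on $I_0$. On that interval $F$ differs from $2(1-\kappa)x^Ta+\text{const}$ by at most $C\sigma$, so (1) gives $1-\kappa\le C\sigma$. It follows that $|y(\tau)|\ge1-C\sigma$. On the other hand, (7) gives $|y(\tau)|^2\le\eta+C\sigma^2\bar\varphi^2$. These bounds are incompatible when $\sigma$ is below a threshold depending only on $\mathcal B$. We fix $D,h$ accordingly, and (8) follows.

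*Step 4: conclusion.* Constants may now depend on $T$ and $g$. The function $F$ is $C$-Lipschitz on $I$, so (8) implies
$$\|\Gamma_q\|_{L^2(I)}\ge c(N+N^2).$$
This also holds for $N=0$. The first four coordinates of $q-p(t)$ have norm at most $CN$. The last coordinate is at most $\bar\varphi^2$ in absolute value and satisfies, pointwise on $I$,
$$|q_\varphi-\varphi^2|\le|\Gamma_q|+C(N+N^2).$$
Together these bounds give (6). ∎

The next result shows that neither voltage condition can be omitted, even for the speeds allowed in [1].

**Proposition 1.** *Consider two machines with the same $\varphi$ and either* (a) *$R_1=R_2$, $L_1<L_2$, or* (b) *$R_1<R_2$, $L_1=L_2$. For each $\beta_0\in(0,\pi/2)$ and each sufficiently large $\Omega$, there are a voltage $u_0(t)=e^{\Omega t\mathcal J}u_0(0)$ and $\varepsilon_0>0$ with the following property. Let $v$ be any signal that is,*

- *in case* (a), *Lipschitz and piecewise $\mathcal C^1$, with $\sup|v|\le\varepsilon_0$;*
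- *in case* (b), *bounded and piecewise continuous, with $\sup_t|\int_0^tv|\le\varepsilon_0$.*

*Then, under $u=u_0+v$, the two machines have solutions with the same bounded current, with Lipschitz piecewise $\mathcal C^1$ speeds in $[\Omega/2,2\Omega]$, and with rotor positions at angular distance at least $\beta_0$ at all times.*

*Proof.* We seek rotor fluxes $x_{1,2}=\varphi(\cos\beta\,n\pm\sin\beta\,\mathcal Jn)$, with $\beta\in(0,\pi/2)$ and $n\in\mathbb S^1$. In this proof $R$ and $L$ denote the averages of the two resistances and of the two inductances.

In case (a), let $k=2\varphi/(L_2-L_1)$ and
$$i=k\sin\beta\,\mathcal Jn,\qquad\xi=\varphi\cos\beta\,n+Li,\qquad G=Ri.$$
Then $L_1i+x_1=L_2i+x_2=\xi$. Both machines therefore obey (4) if $\dot\xi=f-G$ with $f=u$.

In case (b), let $k=2\varphi/(R_2-R_1)$ and
$$\xi=Lk\sin\beta\,\mathcal Jn,\qquad G=R\xi/L+\varphi\cos\beta\,n,\qquad i=\dot\xi/L.$$
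If $\dot\xi=f-G$, then $Li+x_{1,2}=f-R_{1,2}\,\xi/L$. Both machines therefore obey (4) if $\dot f=u$.

In both cases $d|\xi|/d\beta>0$; in case (a) this uses $Lk>\varphi$. Thus $(\beta,n)\mapsto\xi$ is a diffeomorphism onto an annulus, and $G$ is a smooth function of $\xi$ that commutes with rotations. Also $\xi^TG=RLk^2\sin^2\beta$ in both cases, so
$$\operatorname{div}G=\frac1{|\xi|}\frac{d(\xi^TG)}{d|\xi|}>0.$$

Choose $\xi_0$ with $\beta=\beta_0$, and let $f_0=e^{\Omega t\mathcal J}(\Omega\mathcal J\xi_0+G(\xi_0))$. For $f=f_0$, the point $\xi_0$ is an equilibrium in the frame rotating at speed $\Omega$. Its Jacobian $-\Omega\mathcal J-G'(\xi_0)$ has negative trace and determinant $\Omega^2+O(\Omega)$, so it is Hurwitz for large $\Omega$.

Consequently, if $\sup|f-f_0|$ is small, the solution from $\xi_0$ and its derivative stay uniformly close to $e^{\Omega t\mathcal J}\xi_0$ and its derivative. Both speeds then stay close to $\Omega$, and $\beta$ stays close to $\beta_0$. The speeds are smooth functions of $(\xi,f)$, so they are Lipschitz and piecewise $\mathcal C^1$ whenever $f$ is. It remains to take $u_0=f_0$ in case (a) and $u_0=\dot f_0$ in case (b). ∎

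No observer can converge for both machines. In case (a), a small nonzero constant $v$ satisfies $(\mathrm V_R)$ for every $D$. In case (b), a small zero-mean version of the square waves in Corollary 1 below satisfies $(\mathrm V_L)$ for every $h$.

### 4.2 A Hybrid Strategy for Global Fixed-Time Stability

The past residuals of all candidates can be stored in one matrix. Define
$$\Psi(q)=\big(|q_\lambda|^2-q_\varphi;\ \ q_\lambda,\ q_Rq_\lambda,\ q_Lq_\lambda;\ \ 1,\ q_R,\ q_L,\ q_R^2,\ q_Rq_L,\ q_L^2\big)\in\mathbb R^{13}.$$
Along $\dot q=(u-q_Ri,0,0,0)$, the three blocks of $\Psi$ have derivatives
$$2u^Tq_\lambda-2i^T(q_Rq_\lambda);\qquad(u-q_Ri,\ q_Ru-q_R^2i,\ q_Lu-q_Rq_Li);\qquad0.$$
This defines a strictly block triangular matrix $A(u,i)$ with $\dot\Psi=A\Psi$. Define also the vector $H(i)$ by
$$H(i)^T\Psi(q)=(|q_\lambda|^2-q_\varphi)-2i^T(q_Lq_\lambda)+|i|^2q_L^2=|q_\lambda-q_Li|^2-q_\varphi.$$

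The observer state consists of the clock (2), an estimate $\hat p=(\hat\lambda,\hat R,\hat L,\hat p_\varphi)\in\mathcal P$, a symmetric matrix $P\succeq0$, a scalar $m>0$, and $z_1,z_2\in\mathbb R^2$. With $A$ and $H$ evaluated at the measured signals, the flow is

$$\begin{aligned}
\dot{\hat p}&=(u_m-\hat Ri_m,0,0,0),&\dot m&=-\alpha m,\\
\dot P&=-2\alpha P-A^TP-PA+HH^T,\\
\dot z_1&=z_2-3\sqrt K\lfloor z_1-\hat\zeta\rceil^{1/2},&\dot z_2&\in-2K\operatorname{Sgn}(z_1-\hat\zeta).
\end{aligned}\tag{9}$$

At each clock reset,

$$\hat p^+\in\operatorname*{argmin}_{q\in\mathcal P}\ \big\{|\Psi(q)|_P+m|q-\hat p|\big\}.\tag{10}$$

A minimizer exists because $m>0$. The outputs are $\hat R$, $\hat L$ and

$$\hat x=\hat\lambda-\hat Li_m,\qquad\hat\varphi=|\hat x|,\qquad\hat\zeta=\hat x/|\hat x|,\qquad\hat\omega=z_2^T\mathcal J\hat\zeta,\tag{11}$$

with $\hat\zeta=(1,0)$ if $\hat x=0$. The positive numbers $\alpha$, $\Lambda$ and $m_0=m(0,0)$ are arbitrary, and we take $K\ge M+\omega_{\max}^2$.

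From now on, constants depend only on $\mathcal B,T,g$ and $\alpha,\Lambda,m_0,K$. With $P_0=P(0,0)$, define
$$e=\hat p-p,\qquad E=|z_1-\zeta|^{1/2}+|z_2-\dot\zeta|,\qquad d(t)=\delta+\|P_0\|^{1/2}\exp(-\alpha t/2).$$

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $u$ be $(D,h)$-exciting with $D,h$ from Lemma 1. There are $\delta^*\in(0,1]$ and $c_1>0$ such that, for $\delta\le\delta^*$,*

$$|\Psi(p(t))|_{P(t)}\le Cd(t)\qquad(t\ge0),\tag{12}$$

$$|\Psi(q)|_{P(t)}\ge c_1|q-p(t)|-C\delta\qquad(t\ge T,\ q\in\mathcal P).\tag{13}$$

*If $|u|\le\bar u$, then also $\|P(t)\|\le C(1+\|P_0\|)$.*

*Proof.* Let $\Phi$ be the transition matrix of $A$. Then
$$P(t)=e^{-2\alpha t}\Phi(0,t)^TP_0\Phi(0,t)+\int_0^te^{-2\alpha(t-s)}\Phi(s,t)^TH(s)H(s)^T\Phi(s,t)\,ds,$$
so $P(t)\succeq0$. For bounded $u$, the block structure of $A$ gives $\|\Phi(s,t)\|\le C(1+t-s)^2$, which proves the last claim. The formula also gives

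$$|\Psi(q)|_{P(t)}^2=e^{-2\alpha t}|\Psi(q^0)|_{P_0}^2+\int_0^te^{-2\alpha(t-s)}\Gamma_q^m(s,t)^2\,ds.\tag{14}$$

Here $\Gamma_q^m$ is (5) computed from $u_m,i_m$, and $q^0$ is $q$ with $q_\lambda$ replaced by $q_\lambda-\int_0^t(u_m-q_Ri_m)$.

Noise changes the vector inside the norm in (5) by at most $\delta[(1+|q_R|)(t-s)+|q_L|]$. For $q=p(t)$ the noise-free vector is $x(s)$, so $|\Gamma_q^m|\le C\delta(1+t-s)^2$. For the same $q$ we have $|q^0-p(0)|\le C\delta t$, so $|\Psi(q^0)|\le C(1+t)^2$. Substitution in (14) proves (12).

For general $q$, put $b=|q-p(t)|$. On $[t-T,t]$ the noise-free vector has norm at most $C(1+b)$, so $|\Gamma_q^m-\Gamma_q|\le C\delta(1+b)^2$. By (6) and (14),
$$|\Psi(q)|_{P(t)}\ge e^{-\alpha T}\big[c(b+b^2)-C\delta(1+b)^2\big].$$
This gives (13) for small $\delta^*$. ∎

The following property of the differentiator is known in substance [12]. We include a proof, with a Lyapunov function of the type used in [15], to fix the gains and the form of the bound.

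**Lemma 3.** *Under Assumption 1, if $|\hat\zeta-\zeta|\le\nu$ on $[t_0,t]$, then*
$$E(t)\le C\max\{E(t_0)-c(t-t_0),\sqrt\nu\}.$$

*Proof.* Work with one component, and let $\xi_1=(z_1-\zeta)/K$, $\xi_2=(z_2-\dot\zeta)/(3K)$ and $n=(\hat\zeta-\zeta)/K$. Since $|\ddot\zeta|\le K$ almost everywhere,
$$\dot\xi_1=3\big(\xi_2-\lfloor\xi_1-n\rceil^{1/2}\big),\qquad\dot\xi_2=-\tfrac23k,\qquad k\in\operatorname{Sgn}(\xi_1-n)+[-\tfrac12,\tfrac12].$$
The function $W=\frac23|\xi_1|^{3/2}-\xi_1\xi_2+\frac23|\xi_2|^3$ is positive definite by Young's inequality. For $n=0$, with $v=\lfloor\xi_1\rceil^{1/2}$ and $B=\xi_1-2\xi_2|\xi_2|$,
$$\dot W=-3(v-\xi_2)^2+\tfrac23Bk.$$

By symmetry assume that $v\ge0$. There are three cases.

- If $v=0$, then $\dot W\le-\xi_2^2$.
- If $v>0$ and $B<0$, then $k\ge\frac12$ and $\dot W<0$.
- If $v>0$ and $B\ge0$, then $v\ne\xi_2$ and $B\le2(v-\xi_2)^2$, so $\dot W\le-(v-\xi_2)^2<0$.

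By compactness and upper semicontinuity, there is $n_0>0$ such that $\dot W\le-c$ on $\{W=1\}$ for $|n|\le n_0$. The scaling $(\xi_1,\xi_2,n)\mapsto(\gamma^2\xi_1,\gamma\xi_2,\gamma^2n)$ then gives $\dot W\le-cW^{2/3}$ whenever $W>0$ and $|n|\le n_0W^{2/3}$. Integrating, and using that $W^{1/3}$ is equivalent to $|\xi_1|^{1/2}+|\xi_2|$, proves the claim. ∎

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\bar\varphi\ge\varphi$ and $K\ge M+\omega_{\max}^2$, and let $u$ be $(D,h)$-exciting with $D,h$ from Lemma 1. For any $\alpha,\Lambda,m_0>0$ there are $\delta^*,T^*,C>0$ with the following property.*

*Let $\delta\le\delta^*$, and choose arbitrary initial values of $\hat p\in\mathcal P$, $P\succeq0$, $\rho\in[0,1]$ and $z_1,z_2$. Denote the initial errors by $e_0,E_0$. Then every maximal solution of* (2), (9)–(11) *is complete and satisfies, at all hybrid times $(t,j)$,*

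$$|e|+|\hat\zeta-\zeta|+|\hat\varphi-\varphi|\le C|e_0|\,\mathbf 1_{\{t\le T^*\}}+Cd(t),\tag{15}$$

$$E+|\hat\omega-\omega|\le C\Big(E_0+\sqrt{|e_0|+d(0)}\Big)\mathbf 1_{\{t\le T^*(1+E_0)\}}+C\sqrt{d(t)}.\tag{16}$$

*If $u$ is bounded, so is the observer state.*

*In particular, suppose that $\delta=0$ and that $P,z_1,z_2$ start at zero. Then*
$$(\hat\zeta,\hat\omega,\hat\varphi,\hat R,\hat L)=(\zeta,\omega,\varphi,R,L)$$
*for all $t>T^*(2+\omega_{\max})$, whatever the initial estimate $\hat p$.*

*Proof.* The flows of $\hat p,P,m$ are affine with locally bounded coefficients. The inclusion for $(z_1,z_2)$ is convex-valued, upper semicontinuous in the state, measurable in time and of linear growth. Since the jump map is nonempty, maximal solutions are complete.

During flows only the flux component of $e$ changes, with derivative $n_u-Rn_i-(\hat R-R)i_m$. The last term vanishes if $R$ is known, and $i_m$ is bounded otherwise. Hence, throughout a flow interval that starts with error $e_{\rm in}$,

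$$|e|\le C(|e_{\rm in}|+\delta).\tag{17}$$

Choose $T_1\ge T$ with $m_0\exp(-\alpha T_1)\le c_1/2$, and consider a jump at $t\ge T_1$. Suppose that $\hat p^+$ has cost no larger than some $q\in\mathcal P$ in (10). By the triangle inequality,
$$|\Psi(\hat p^+)|_P\le|\Psi(q)|_P+m|q-\hat p^+|\le|\Psi(q)|_P+m|q-p|+\tfrac{c_1}2|e^+|.$$
Combining this with (13), we obtain

$$|e^+|\le C\big(\delta+|\Psi(q)|_P+|q-p|\big).\tag{18}$$

Taking $q=p$ and using (12) gives $|e^+|\le Cd(t)$, regardless of the error before the jump. By (17), $|e|\le Cd(t)$ for all $t>T_1+1/\Lambda$.

On $[0,T_1+1/\Lambda]$ the number of jumps is bounded, $m$ is bounded below, and $d(0)\le Cd(t)$. Comparing with $q=p$ in (10) gives $m|\hat p^+-\hat p|\le Cd(t)+m|e|$, so $|e^+|\le2|e|+Cd(t)$. With (17), this yields $|e|\le C(|e_0|+d(t))$ on that interval.

The outputs satisfy
$$|\hat x-x|\le C(|e|+\delta),\qquad|\hat\varphi-\varphi|\le|\hat x-x|,\qquad|\hat\zeta-\zeta|\le2|\hat x-x|/\varphi.$$
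This proves (15) for any $T^*\ge T_1+1/\Lambda$.

For the speed we apply Lemma 3 three times. First, with $\nu=C(|e_0|+d(0))$, it gives $E\le C(E_0+\sqrt{|e_0|+d(0)})$ at all times. Second, with $\nu=2$, it gives $E(t)\le C$ for $t\ge E_0/c$. Third, apply it on $[t-T_2,t]$, where $t-T_2>\max\{E_0/c,\,T_1+1/\Lambda\}$. For a large enough constant $T_2$, the first entry of the maximum is negative, and we may take $\nu=Cd(t-T_2)\le Cd(t)$. Thus $E(t)\le C\sqrt{d(t)}$. Finally,
$$|\hat\omega-\omega|\le E+\omega_{\max}|\hat\zeta-\zeta|\le E+\omega_{\max}\big(2|\hat\zeta-\zeta|\big)^{1/2}.$$
After enlarging $T^*$, this proves (16).

Boundedness follows from (15), (16) and Lemma 2. In the last assertion of the theorem, $d\equiv0$ and $E_0\le1+\omega_{\max}$. ∎

When $R$ and $L$ are known, every piecewise continuous voltage is admissible. In the setting of [1], Theorem 1 therefore removes the restriction to a compact set of initial errors, the residual error, and the lower bound on $|\omega|$. The choice of $\bar\varphi$ and $K$ replaces the plant-dependent choice of the high gain made there.

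When $R$ and $L$ are unknown, the thresholds $D,h$ depend on the machine. They need not be computed, because one probing signal meets all of them. Let $S(t)=0$ if $\lfloor t\rfloor$ is even and $S(t)=1$ otherwise.

**Corollary 1.** *Let $\varepsilon>0$, and let $T_a,T_b>0$ have irrational ratio. Suppose that*
$$u(t)=u_0(t)+\varepsilon\big(S(t/T_a),\,S(t/T_b)\big),$$
*where $u_0$ is bounded, $M_u$-Lipschitz and has a bounded primitive. Then $u$ is $(D,h)$-exciting for all $D,h>0$. Hence, with $\bar\varphi$ and $K$ as in Theorem 1, its conclusions hold for all unknown $R,L>0$ and every speed satisfying Assumption 1.*

*Proof.* The integral of $u$ over an interval of length $T$ is $(\varepsilon T/2)(1,1)+O(1)$, uniformly in the interval. This gives $(\mathrm V_R)$ for large $T$.

For $(\mathrm V_L)$ we may assume $h<\min\{T_a,T_b\}/2$. By Kronecker's theorem, the integers $k$ with $kT_a\bmod T_b\in(h/2,h)$ have bounded gaps. For such $k$, let $\tau_2=kT_a$, let $\tau_1$ be the preceding multiple of $T_b$, and take $g=h/2$. The four adjacent open intervals contain no discontinuity, and the two jumps are orthogonal and of size $\varepsilon$. ∎

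The noise exponents for position and speed cannot be improved by any observer. To see this, take a motion that satisfies the bounds of Assumption 1 with a strict margin. Add $b\sin(t\sqrt{c/b})$ to $\theta$, where $b=L\delta/(2\varphi)$, and keep $u$ and $i(0)$ unchanged. For small $c$ and $\delta$, Assumption 1 still holds.

The differences between the two solutions obey $\dot{\tilde\lambda}=-(R/L)(\tilde\lambda-\tilde x)$, with $\tilde\lambda(0)=0$ and $|\tilde x|\le\varphi b$. The currents therefore differ by at most $2\varphi b/L=\delta$, and the two motions can produce identical measurements. At arbitrarily late times, however, their angles differ by $b$ and their speeds by $\sqrt{cb}$.

### 4.3 A Three-Candidate Identifier without Global Minimization

The minimization (10) is nonconvex. We now restrict it to three candidates that can be computed by linear algebra.

Add a state $\chi\in[0,1)^2$, constant during flows, with $\chi^+=\chi+(\sqrt2,\sqrt3)\bmod1$. It supplies the trial values $R^\circ=\chi_1/(1-\chi_1)$ and $L^\circ=\chi_2/(1-\chi_2)$; a known parameter is kept at its true value instead. Let $\mathcal V\subset\mathbb R^5$ be the subspace on which the coordinates of the known parameters vanish, and let $\Pi$ be the Euclidean projection onto $\mathcal P$. The candidates are:

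- the current estimate, $q^1=\hat p$;
- a Gauss–Newton step, $q^2=\Pi(\hat p+v)$, where $v$ minimizes $|\Psi(\hat p)+\Psi'(\hat p)v|_P$ over $\mathcal V$;
- a restart, $q^3=\Pi(q^\circ)$, where $q^\circ$ minimizes $|\Psi(q)|_P$ over all $q\in\mathbb R^5$ with $(q_R,q_L)=(R^\circ,L^\circ)$.

The restart is a linear least-squares problem in the three variables $(q_\lambda,|q_\lambda|^2-q_\varphi)$.

**Proposition 2.** *In addition to the hypotheses of Theorem 1, let $|u|\le\bar u$ and $P_0=0$. Replace $\mathcal P$ in* (10) *by $\{q^1,q^2,q^3\}$. There are $\delta^*,C>0$, an integer $j^*$ and a class $\mathcal K_\infty$ function $\gamma$, all independent of the initial values of $\hat p,\chi,\rho,z_1,z_2$, such that for $\delta\le\delta^*$*

$$|e|+|\hat\zeta-\zeta|+|\hat\varphi-\varphi|\le\begin{cases}\gamma(|e_0|+\delta),&j<j^*,\\[2pt]C\big(2^{-2^{j-j^*}}+\delta\big),&j\ge j^*.\end{cases}$$

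*Moreover, $\limsup_{t\to\infty}|\hat\omega-\omega|\le C\sqrt\delta$.*

*Proof.* Both $P$ and $p$ are bounded and $\Psi$ is quadratic, so (12) gives

$$|\Psi(q)|_P\le C\big(\delta+|q-p|+|q-p|^2\big).\tag{19}$$

Let $t\ge T_1$ and $v\in\mathcal V$ with $|v|=b\le\varphi^2$. One of $p\pm v$ belongs to $\mathcal P$, so (12) and (13) give $|\Psi'(p)v|_P\ge c_1b-Cb^2-C\delta$. Fix $b$ small, and then $\delta^*$ small. By homogeneity in $v$, and since $\Psi'$ is affine, there is $b_0\in(0,1]$ such that

$$|\Psi'(q)v|_P\ge\tfrac{c_1}4|v|\qquad(v\in\mathcal V,\ |q-p|\le b_0).\tag{20}$$

*The Gauss–Newton candidate.* Suppose that $|e|\le b_0$. The step $-e$ has linearized cost at most $C(\delta+|e|^2)$, and so does the optimal step $v$. Subtracting the two residual vectors and using (20), we get
$$|q^2-p|\le|v+e|\le C(\delta+|e|^2).$$

*The restart.* Let $q'=(\lambda,R^\circ,L^\circ,\varphi^2)$, and suppose that $|q'-p|\le b\le b_0$. Put $v_\lambda=q^\circ_\lambda-\lambda$ and $v=(v_\lambda,0,0,q^\circ_\varphi-\varphi^2-|v_\lambda|^2)$. Then $\Psi(q^\circ)-\Psi(q')=\Psi'(q')v$ exactly. Also $|\Psi(q^\circ)|_P\le|\Psi(q')|_P\le C(\delta+b)$. By (20), $|v|\le C(\delta+b)$, and hence
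$$|q^3-p|\le C(\delta+b).$$

*Iteration.* Inequality (18) applies to each candidate. Let $a_j$ be the value of $|e|$ just after the $j$th jump. By (17)–(19) and the bound on $q^2$, there is $C_1\ge1$ such that, for jumps after $T_1$ and small $\delta^*$,
$$a_j\le1/C_1\quad\Longrightarrow\quad a_{j+1}\le C_1(a_j^2+\delta).$$

By the bound on $q^3$, we can fix $b$ and $\delta^*\le1/(8C_1^2)$ so that any trial within $b$ of $(R,L)$ after $T_1$ forces $a_j\le1/(4C_1)$. Kronecker's theorem provides such a trial at some jump $j_0\le j^*$, with $j^*$ independent of the initial values. Induction then gives
$$2C_1a_j\le\max\big\{2^{-2^{j-j_0}},\,4C_1^2\delta\big\}\le\tfrac12\qquad(j\ge j_0).$$
Together with (17), this proves the bound on $e$ for $j\ge j^*$.

For $j<j^*$ the weight $m$ is bounded below, and comparison with $q^1$ gives $m|\hat p^+-\hat p|\le|\Psi(\hat p)|_P$. Iterating (17) and (19) finitely many times gives $\gamma$. The position and flux bounds follow as in Theorem 1, and the speed bound follows from Lemma 3. ∎

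## 5. Conclusions

For a persistently moving rotor with bounded Lipschitz speed, two conditions on a bounded applied voltage allow position, speed, flux amplitude, resistance and inductance to be reconstructed globally and in fixed time. Tuning needs only upper bounds on flux, speed and acceleration. An arbitrarily small probe enforces both conditions when the nominal voltage is bounded, Lipschitz and has a bounded primitive.

The result concerns observation of the non-salient model with constant parameters. It does not establish closed-loop sensorless stability, and a current controller that rejects the DC component of the probe can destroy $(\mathrm V_R)$. The constants are conservative and deteriorate as the probe is made smaller, and no numerical or experimental performance is claimed. Salient machines and the interconnection with a controller remain to be studied.
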